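# The Exact Worst-Case Gain from Merging in Divide-and-Conquer SMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer sequential Monte Carlo (D&C-SMC) builds each particle by merging particles from independent populations. We determine how much this operation can be worth. To every rooted tree we attach an exponent $\rho$, the value of a guessing game played on the tree. For every model on that tree, a sampler that stores one particle and never merges matches the second moments of D&C-SMC with $N$ particles at cost $O(N^{1+\rho})$. For some models, every sampler that uses the same proposals and never merges has cost $\Omega(N^{1+\rho})$. The constants depend only on the tree. For high-dimensional product models, standard SMC along a suitable traversal attains the same exponent. On a complete binary tree $\rho$ is half the depth, so the gain from merging can be quasi-polynomial in the size of the model, but no larger.

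**Keywords:** Backtracking, Computational complexity, Hierarchical models, Particle filters

## 1 Introduction

In a standard sequential Monte Carlo (SMC) algorithm, each new particle extends a single old one. The D&C-SMC algorithm of Lindsten et al. (2017) arranges its intermediate targets on a tree, and assembles each particle at a node from particles simulated at the children of that node. In their hierarchical example, this reduced the number of particles needed to estimate a normalizing constant by roughly an order of magnitude. The baseline was a single population visiting the same nodes in post-order.

We ask how large this gap can be. *If D&C-SMC works with $N$ particles on a given tree, how much computation may be needed when merging is forbidden?* It is not evident that a small power of $N$ suffices, since the leaf populations jointly represent exponentially many configurations.

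The answer is $N^{1+\rho}$, up to constants depending on the tree. To define $\rho$, let an opponent walk from the root to a leaf while we try to guess each step. Then $\rho$ is the smallest expected number of wrong guesses that a randomized strategy can guarantee.

The main difficulty is the upper bound, which holds without any mixing assumption. We represent the second moments of the child populations by commuting operators, split the test function according to their joint spectrum, and assign a different traversal of the children to each piece. A reversible backtracking chain benefits from all these traversals without having to identify them.

Section 2 sets up the problem and reviews related work. Section 3 gives the sampler and the matching bounds, Section 4 treats standard SMC, and Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 Background and problem formulation

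### 2.1 Problem formulation

Let $T$ be a tree with root $r$ and $n\ge2$ nodes. Write $\mathcal C(t)$ for the children of $t$, $T_t$ for the subtree rooted at $t$, and $n_t=|T_t|$. Each node carries a variable $\tilde x_t$ in a Polish space, which may be a single point. For $S\subset T$, put $x_S=(\tilde x_s)_{s\in S}$.

A *model on $T$* specifies at each node a proposal kernel $q_t$ for $\tilde x_t$ given the variables strictly below $t$, and a weight function $w_t(x_{T_t})\ge0$. Its targets are
$$
\gamma_t=w_t\cdot\Big(\bigotimes_{c\in\mathcal C(t)}\gamma_c\Big)q_t,\qquad Z_t=\gamma_t(1),\qquad \pi_t=\gamma_t/Z_t ,
$$
where $\nu q_t$ denotes the joint measure obtained by appending $\tilde x_t$. The distribution of interest is $\pi=\pi_r$. We assume that every $Z_t$ is positive and that weights and test functions are bounded. These bounds enter none of our constants.

### 2.2 Divide-and-conquer SMC

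We study the basic form of the method, divide-and-conquer sequential importance resampling (D&C-SIR).

> **Algorithm 1: D&C-SIR at node $t$**
>
> 1. Independently for each $c\in\mathcal C(t)$, run the algorithm at $c$ and resample $N$ particles multinomially from its output (uniformly if all weights vanish).
> 2. For $i=1,\dots,N$, concatenate the $i$th resampled particles of the children and append a draw from $q_t$. Call the result $x_t^i$.
> 3. Return $\widehat\gamma_t^N=\big(\prod_{c\in\mathcal C(t)}\widehat Z_c^N\big)\,N^{-1}\sum_i w_t(x_t^i)\delta_{x_t^i}$ and $\widehat Z_t^N=\widehat\gamma_t^N(1)$.

This uses $nN$ draws, and $\widehat\gamma_t^N$ is unbiased for $\gamma_t$. On a chain it is standard SIR. Tempering steps (Del Moral et al., 2006) can be represented by nodes with one child.

### 2.3 Samplers that do not merge

A *particle* is an assignment of values to some of the variables. A *merge-free sampler* keeps a store of particles, initially containing only the empty one. At each stage it selects a stored particle and stores a modified copy, obtained either by deleting variables or by drawing one variable afresh from its proposal. Its choices may use the entire past and complete knowledge of the model.

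The *cost* of the sampler is the number of draws. Its output is a measure $\widetilde\gamma$ that puts nonnegative weights on stored complete particles. It is *unbiased* if $\mathbb E\widetilde\gamma=\gamma_r$.

This class includes SIR in any order of the variables, with any intermediate targets and any resampling rule. It also includes rejection sampling, backtracking, and Metropolis moves that redraw variables from their proposals.

### 2.4 Related work

The closest comparison result is Theorem 9 of Kuntz et al. (2024): the asymptotic variances of their product-form D&C-SMC are at most those of its sequential analogue. As they point out, this does not compare computational costs. Our bounds hold at finite $N$, account for cost, and range over all merge-free samplers.

Our backtracking chain is a variant of the walk of Sinclair and Jerrum (1989) in which the order of the variables is left free. For a fixed order, Rohatgi et al. (2025) analyse such a walk under average-case assumptions, and Golowich et al. (2026) relate it to particle filtering. Lemma 5 below is a version of the latter authors' error bound for SMC. Our moment calculation adapts the coalescence expansion of Cérou et al. (2011). Section 4 uses typical sets as in Chatterjee and Diaconis (2018), and an ordering rule in the style of Sethi and Ullman (1970).

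The worst-case model is adapted from the generalized birthday problem of Wagner (2002), whose tree algorithm already shows that merging lists can beat unstructured search by a large margin. Lin and Vasudevan (2024) give a second-moment analysis of that algorithm. Restrictions to one parent are studied in evolutionary computation (Lehre and Witt, 2012), and a quasi-polynomial gap also separates monotone arithmetic circuits from monotone branching programs (Hrubeš and Yehudayoff, 2016). To our knowledge, the exact exponent for each tree, and in particular the upper bound over all models, are new.

## 3 Methodology

### 3.1 The exponent of a tree

Set $\rho(t)=0$ at the leaves. At other nodes set
$$
\rho(t)=\max_{\emptyset\ne J\subset\mathcal C(t)}\frac{|J|-1+\sum_{c\in J}\rho(c)}{|J|}. \tag{1}
$$
Write $\rho=\rho(r)$. Taking $J=\{c\}$ shows that $\rho(t)\ge\rho(c)$.

This is the value of the game in Section 1. If child $c$ is guessed with probability $p_c$, the worst-case loss is $\max_c\{1-p_c+\rho(c)\}$. It can be kept at most $v$ exactly when $\sum_c(1+\rho(c)-v)_+\le1$, which gives (1). For binary trees this is the recursion behind the randomized Littlestone dimension of Filmus et al. (2023).

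Since $k\ge4^{1-1/k}$ for all positive integers $k$, induction and the arithmetic–geometric mean inequality show that $T_t$ has at least $4^{\rho(t)}$ leaves. Hence
$$
\rho\le\tfrac12\log_2 n. \tag{2}
$$

*Example.* A chain has $\rho=0$. A binary tree in which every internal node has a leaf child has $\rho<1$, whatever its depth. The complete $d$-ary tree of depth $D$ has $\rho=(1-1/d)D$. Thus the tree used by Lindsten et al. (2017) for the $64\times64$ lattice has $1+\rho=7$.

### 3.2 A backtracking sampler

A *post-order* lists the subtrees of the root's children one after another, in any order and each in post-order, and then lists the root. Let $\mathcal S$ be the family of sets that occur as initial segments of post-orders, including $\emptyset$, and let $\sigma=|\mathcal S|$.

A nonempty segment is determined by its last node and by the completed siblings of that node and of its ancestors. So $\sigma\le1+n2^{(\Delta-1)D}$ for depth $D$ and at most $\Delta$ children per node. For a complete binary tree, $\sigma\le n^2$.

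The sampler uses tuning constants $z_t>0$ for $t\neq r$. Put
$$
v_t=\frac{w_t\prod_{c\in\mathcal C(t)}z_c}{z_t}\quad(t\ne r),\qquad v_r=1,\qquad z_r=\prod_{c\in\mathcal C(r)}z_c .
$$

> **Algorithm 2: one backtracking excursion**
>
> Start from $S=\emptyset$ and repeat the following.
>
> 1. Choose $u\in T$ uniformly, and make at most one of these moves.
>    - If $u\notin S$ and $S\cup\{u\}\in\mathcal S$, draw $\tilde x_u$ from $q_u$ and add it with probability $v_u/(1+v_u)$.
>    - If $u\in S$ and $S\setminus\{u\}\in\mathcal S$, delete $\tilde x_u$ with probability $1/(1+v_u)$.
> 2. If $S=T$, record the current particle with weight $z_rw_r$.
> 3. If $S=\emptyset$, stop and return the recorded measure $\widetilde\gamma$.

The algorithm is merge-free and needs only one particle in memory to compute $\widetilde\gamma(f)$.

### 3.3 Theoretical properties

Our first result compares the two algorithms on an arbitrary model.

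**Proposition 1.** *Suppose that $|\log(z_t/Z_t)|\le1/n$ for all $t\ne r$. Then Algorithm 2 is unbiased, and its expected number of iterations is at most $e\sigma$. For every $N\ge n$ and every test function $f$,*
$$
\mathbb E\big[\widetilde\gamma(f)^2\big]\le44\,n^2N^{1+\rho}\;\mathbb E\big[\widehat\gamma_r^N(f)^2\big].
$$

An average of $\lceil44n^2N^{1+\rho}\rceil$ independent excursions therefore has variance at most $\mathbb E[\widehat\gamma_r^N(f)^2]$. The choice $f=1$ covers the normalizing constant. When $\pi(f)=0$, which is the case relevant to posterior expectations, the comparison is between variances.

*Remark 1.* The tuning constants can also be found without merging. Working upwards from the leaves, estimate $Z_t$ by averaging excursions on $T_t$. Suppose $\mathbb E[(\widehat Z_t^N/Z_t)^2]\le B$ for all $t$. By Proposition 1, Chebyshev's inequality and a union bound, $O(Bn^5N^{1+\rho}/\varepsilon)$ excursions per node give the required precision with probability $1-\varepsilon$.

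The second result shows that the exponent cannot be reduced.

**Proposition 2.** *For every tree $T$ and integer $K\ge1$ there is a model on $T$, with finite state spaces, such that:*

1. *for all $N\ge11nK$ and all $t$, $\ \mathbb E[(\widehat Z_t^N/Z_t)^2]\le\exp(11nK/N)$;*
2. *a merge-free sampler with expected cost $C$ ever stores a point of the support of $\pi$ with probability at most $CK^{-1-\rho}$.*

For an unbiased sampler, part 2 and the Cauchy–Schwarz inequality give $C\,\mathbb E[\widetilde\gamma(1)^2]\ge K^{1+\rho}Z_r^2$. Taking $K=\lfloor N/(11n)\rfloor$ and combining with Proposition 1 answers our question.

**Corollary 1.** *For every tree $T$ and every $N\ge11n$,*
$$
\frac1e\Big\lfloor\frac N{11n}\Big\rfloor^{1+\rho}
\le\ \sup_{\text{models}}\ \inf_{\text{samplers}}\
\frac{\mathbb E[\mathrm{cost}]\;\mathbb E[\widetilde\gamma(1)^2]}{\mathbb E[(\widehat Z_r^N)^2]}
\ \le\ 120\,n^2\sigma N^{1+\rho},
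$$
*where the infimum is over unbiased merge-free samplers.*

*Example (continued).* On a complete binary tree, take $K=n$. D&C-SIR then has bounded relative variance at cost $11n^3$. A merge-free sampler needs expected cost $\Omega(n^{\frac12\log_2n})$ to find even one point of the support with probability $1/2$.

### 3.4 A worst-case model

At each internal node choose a maximizing set $J(t)$ in (1). Let $T^*$ be the subtree that contains $r$ and in which the children of $t$ are $J(t)$. For $c\in J(t)$, put $\theta_c=\rho(t)-\rho(c)$. Then
$$
\sum_{c\in J(t)}\theta_c=|J(t)|-1,\qquad 0\le\theta_c\le1. \tag{3}
$$
When $|J(t)|\ge2$, the last inequality follows by using $J(t)\setminus\{c\}$ in (1). Set $k_r=K$ and $k_c=\lceil K^{\theta_c}\rceil$.

Each leaf $\ell$ of $T^*$ carries a vector with one coordinate $y_{\ell,t}\in\mathbb Z/k_t\mathbb Z$ for each node $t$ on the path from $\ell$ to $r$, endpoints included. Its proposal is uniform. All other variables are trivial. Each node of $T^*$ observes one subtotal of the leaves below it:
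$$
w_t=\mathbf 1\Big\{\sum_{\ell\in T_t}y_{\ell,t}=0\Big\},
$$
where the sum is over leaves of $T^*$. Outside $T^*$ we set $w_t=1$.

*Example.* For a root with two leaves, a leaf draw has positive weight with probability about $K^{-1/2}$, and a pair passes the root with probability $1/K$. From $K$ draws at each leaf we obtain about $\sqrt K$ survivors, and hence $K$ pairs to try. Without merging, one fresh draw must pass both tests, which takes about $K^{3/2}$ attempts.

*Remark 2.* Some restriction on proposals is unavoidable, since a sampler allowed to propose from $\pi$ needs only one draw. Ours describes the situation in which the leaf vectors come from a black-box simulator that returns an independent uniform vector for each unused seed. Any move that tries a new seed is then a draw from the proposal.

## 4 Extensions

Proposition 1 uses a Markov chain. We now turn to the single-population baseline of Lindsten et al. (2017). Given a post-order $u_1,\dots,u_n$, run standard SIR with $L$ particles, using $q_{u_j}$ and $w_{u_j}$ at step $j$. Denote its unnormalized output by $\widehat\gamma^L_{\rm sir}$. We measure the errors of the two methods by
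$$
\mathrm{err}(L)=\sup_{|f|\le1}\mathbb E\big|\widehat\gamma^L_{\rm sir}(f)/Z_r-\pi(f)\big|,
\qquad
\delta(N)=\sum_{t\in T}\mathbb E\big|\widehat Z_t^N/Z_t-1\big| .
$$

### 4.1 An order that depends only on the tree

**Proposition 3.** *Choose a post-order that, at each node, first visits a child with the largest value of $\rho(\cdot)$. For every model,*
$$
\mathrm{err}(L)\le6\,\delta(N)+n\sqrt{3N^{1+2\rho}/L}.
$$

The factor $\sigma$ does not appear. By (2), whenever D&C-SIR makes $\delta(N)$ small with polynomially many particles, standard SIR is accurate with $n^{O(\log n)}$ particles, on every tree.

### 4.2 The optimal order in high dimensions

The *$m$th power* of a model replaces each variable by $m$ copies, with product proposals and product weights. The required number of particles typically grows exponentially in $m$, and we compare the exponential rates.

**Proposition 4.** *Fix a model and $R\ge0$. Suppose its powers satisfy $\delta(\lceil e^{mR}\rceil)\to0$ as $m\to\infty$. Then there is a post-order, independent of $m$, for which $\mathrm{err}(\lceil e^{mR'}\rceil)\to0$ whenever $R'>(1+\rho)R$. On no tree can $1+\rho$ be replaced by a smaller factor valid for all models.*

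## 5 Discussion

Merging can be worth a power of the number of particles, and the largest possible power is determined by (1). Depth alone does not produce a large gain. It requires repeated branching into subtrees with comparable exponents.

These are worst-case results, and they do not say that the gap is attained on a particular lattice or regression model. The exponent in Corollary 1 is exact, but the constants are not. In particular, $\sigma$ can be exponential in $n$ for deep or wide trees, where Proposition 3 may be the more useful bound. We have also not treated mixture sampling or adaptive resampling.

## Appendix A: Proofs

We use the normalized quantities
$$
\Gamma_t=\frac{\widehat\gamma_t^N}{Z_t},\qquad
\mu_t=\Big(\bigotimes_{c\in\mathcal C(t)}\pi_c\Big)q_t,\qquad
\bar w_t=\frac{d\pi_t}{d\mu_t}=\frac{w_t\prod_{c\in\mathcal C(t)}Z_c}{Z_t}.
$$
Call $S\subset T$ *closed* if it contains the children of its members. For closed $S$, let $q_S$ be the law of $x_S$ under the proposals alone. Put $\pi_S=q_S\prod_{s\in S}\bar w_s$, which is the product of the $\pi_t$ over the maximal nodes of $S$.

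An *antichain* $\mathcal A$ is a possibly empty set of nodes, none of which lies below another. Put $T_{\mathcal A}=\bigcup_{t\in\mathcal A}T_t$ and $\mu_{\mathcal A}=\bigotimes_{t\in\mathcal A}\mu_t$. The marginal of a measure $\nu$ on $x_S$ is written $\nu|_S$.

### A.1 Second moments of D&C-SIR

For $f\in L^2(\pi_t)$ and an antichain $\mathcal A\subset T_t$, let $D_{\mathcal A}f$ be the density of $(f\pi_t)|_{T_{\mathcal A}}$ with respect to $\mu_{\mathcal A}$. Thus $D_\emptyset f=\pi_t(f)$ and $D_{\{t\}}f=\bar w_tf$. Throughout A.1–A.3 we write
$$
h=\int\bar w_tf\,dq_t\ \in\ \bigotimes_{c\in\mathcal C(t)}L^2(\pi_c).
$$
At a leaf, $h$ is a scalar and empty tensor products of operators equal $1$.

Every antichain other than $\{t\}$ is a union of antichains $\mathcal A_c\subset T_c$, and then $D_{\mathcal A}f=(\bigotimes_cD_{\mathcal A_c})h$. By induction, each $D_{\mathcal A}$ is a bounded operator into $L^2(\mu_{\mathcal A})$. The positive operator $V_t=\sum_{\mathcal A\subset T_t}N^{-|\mathcal A|}D_{\mathcal A}^*D_{\mathcal A}$ therefore satisfies
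$$
\langle f,V_tf\rangle=\Big\langle h,\bigotimes_cV_c\,h\Big\rangle+\frac1N\mu_t(\bar w_t^2f^2). \tag{4}
$$
The empty antichain shows that $V_t\ge\Pi_t$, the orthogonal projection onto constants.

Define $Q_t$ by $\langle f,Q_tf\rangle=\mathbb E[\Gamma_t(f)^2]$. It is a bounded operator on $L^2(\pi_t)$, because $\Gamma_t(f)^2\le\Gamma_t(1)\Gamma_t(f^2)$ and $\Gamma_t(1)$ is bounded. Put $a=1-1/N$.

**Lemma 1.** *For every node, $Q_t\ge a^{n_t}V_t$.*

*Proof.* Let $M_t=(\bigotimes_c\Gamma_c)q_t$. Then $\Gamma_t(f)=M_t(1)N^{-1}\sum_i(\bar w_tf)(x_t^i)$. Given the children's outputs, and when $M_t(1)>0$, the $x_t^i$ are independent with law $M_t/M_t(1)$. Hence
$$
\mathbb E[\Gamma_t(f)\Gamma_t(f')]
=a\,\mathbb E[M_t(\bar w_tf)M_t(\bar w_tf')]+\frac1N\mathbb E[M_t(1)M_t(\bar w_t^2ff')]. \tag{5}
$$
This is an identity between nonnegative measures on pairs of configurations. Dropping the last term and using the independence of the children gives, by induction, $\mathbb E[\Gamma_t\otimes\Gamma_t]\ge a^{n_t}\pi_t\otimes\pi_t$ as measures. Applied to the children, this yields $\mathbb E[M_t(1)M_t]\ge a^{n_t-1}\mu_t$. For $f'=f$ we obtain
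$$
\langle f,Q_tf\rangle\ge a\Big\langle h,\bigotimes_cQ_c\,h\Big\rangle+\frac{a^{n_t-1}}N\mu_t(\bar w_t^2f^2).
$$
Tensor products preserve the order of positive operators, so (4) and induction complete the proof. ∎

### A.2 Proof of Proposition 1

The exponent enters through the following inequality.

**Lemma 2.** *Given numbers $\tau_c\ge0$ for $c\in\mathcal C(t)$, put $\kappa=\prod_c\tau_c+1/N$. The children can be listed as $b_1,b_2,\dots$ so that, for every $i$,*
$$
N^{\rho(b_i)}\,\tau_{b_1}\cdots\tau_{b_i}\le N^{\rho(t)}\kappa .
$$

*Proof.* First list the children with $\tau_c\le1$, as follows. Suppose a set $J$ of $k\ge1$ of them remains, and let $p\le1$ be the product of the values already listed. Then
$$
\prod_{b\in J}(p\tau_b)=p^{k-1}\prod_{c:\tau_c\le1}\tau_c\le\kappa .
$$
Since $\kappa\ge1/N$, we have $\kappa^{1/k}\le N^{1-1/k}\kappa$. By (1), the geometric mean of $N^{\rho(b)}p\tau_b$ over $b\in J$ is thus at most $N^{\rho(t)}\kappa$. List a minimizing $b$ next.

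Now list the other children in any order. The resulting partial products are at most $\prod_c\tau_c\le\kappa$, and $\rho(b)\le\rho(t)$ for every child $b$. ∎

A *step* of $T_t$ is a pair $(S,u)$ in which $S$ is an initial segment, ending at $u$, of some post-order of $T_t$. For a family of bounded functions $g_S(x_S)$, with $g_\emptyset$ constant, define
$$
\mathcal E_t(g)=\sum_{\text{steps }(S,u)}\pi_S\!\left[\frac{(g_S-g_{S\setminus\{u\}})^2}{1+\bar w_u}\right].
$$

**Lemma 3.** *For every $f\in L^2(\pi_t)$ and every such family $g$,*
$$
\pi_t\big[f\,(g_{T_t}-g_\emptyset)\big]^2\le\Big(\pi_t(f^2)+(2n_t-1)N^{1+\rho(t)}\langle f,V_tf\rangle\Big)\,\mathcal E_t(g).
$$

*Proof.* We use induction on the tree. Write $\mathcal C=\mathcal C(t)$ and $\alpha=\langle f,V_tf\rangle$. Jensen's inequality and (4) give
$$
\|h\|^2\le\mu_t(\bar w_t^2f^2)\le N\alpha,\qquad
\Big\langle h,\Big(\bigotimes_cV_c+\frac IN\Big)h\Big\rangle\le\alpha. \tag{6}
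$$
Split the quantity to be bounded as
$$
\pi_t[f\,(g_{T_t}-g_{T_{\mathcal C}})]+\langle h,\,g_{T_{\mathcal C}}-g_\emptyset\rangle. \tag{7}
$$
By Cauchy–Schwarz, the square of the first term is at most the contribution of the step $(T_t,t)$ to $\mathcal E_t(g)$, multiplied by
$$
\pi_t[f^2(1+\bar w_t)]\le\pi_t(f^2)+N\alpha. \tag{8}
$$
At a leaf the second term vanishes, which proves the base case.

For an internal node, let $V_c$ and $\Pi_c$ act on the $c$th factor of $\bigotimes_cL^2(\pi_c)$. The $V_c$ commute, so they have a joint spectral measure on $[0,\infty)^{\mathcal C}$. Assign to each point $\tau$ the first list, in a fixed enumeration, that satisfies Lemma 2. This gives a Borel partition of the spectrum.

For $b\in\mathcal C$ and $J\subset\mathcal C\setminus\{b\}$, let $h_{J,b}$ be the spectral projection of $h$ onto those $\tau$ for which exactly the members of $J$ precede $b$. Write $O=\mathcal C\setminus(J\cup\{b\})$. For each list, remove the subtrees in that order and telescope. Summing over lists gives
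$$
\langle h,\,g_{T_{\mathcal C}}-g_\emptyset\rangle=\sum_{b,J}\big\langle h_{J,b},\ g_{T_O\cup T_b}-g_{T_O}\big\rangle. \tag{9}
$$

The difference in a summand does not depend on $x_{T_J}$. We may therefore replace $h_{J,b}$ by $\Pi_Jh_{J,b}$, where $\Pi_J=\prod_{c\in J}\Pi_c$. Fix $x_{T_O}$, apply the induction hypothesis at $b$ to the family $S\mapsto g_{T_O\cup S}$, and integrate over $x_{T_O}$ using Cauchy–Schwarz. The square of the summand is at most $B_{J,b}\,\mathcal E_{J,b}$. Here $\mathcal E_{J,b}$ is the contribution to $\mathcal E_t(g)$ of the steps $(T_O\cup S,u)$ with $(S,u)$ a step of $T_b$, and
$$
B_{J,b}=\|h_{J,b}\|^2+(2n_b-1)N^{1+\rho(b)}\big\langle h_{J,b},\Pi_JV_b\,h_{J,b}\big\rangle .
$$

We have $\Pi_JV_b\le V_b\prod_{c\in J}V_c$. On the spectral subspace defining $h_{J,b}$, Lemma 2 gives
$$
N^{\rho(b)}V_b\prod_{c\in J}V_c\le N^{\rho(t)}\Big(\bigotimes_cV_c+\frac IN\Big).
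$$
For fixed $b$, these subspaces form an orthogonal decomposition as $J$ varies, and each is invariant under all the $V_c$. Hence (6) implies
$$
\sum_JB_{J,b}\le N\alpha+(2n_b-1)N^{1+\rho(t)}\alpha\le2n_bN^{1+\rho(t)}\alpha. \tag{10}
$$
Different pairs $(J,b)$ use disjoint sets of steps, and none uses $(T_t,t)$. Combining (7)–(10) by Cauchy–Schwarz proves the lemma, since $1+2\sum_bn_b=2n_t-1$. ∎

*Proof of Proposition 1.* Both estimators depend on $w_r$ and $f$ only through their product, so we may assume $w_r=1$. Then $\pi_r=\mu_r$, and (4) gives $\pi_r(f^2)\le N\langle f,V_rf\rangle$. Also $a^n\ge1/4$, since $N\ge n\ge2$. Lemmas 1 and 3 now give
$$
\gamma_r\big[f\,(g_T-g_\emptyset)\big]^2\le8nN^{1+\rho}\,\mathbb E[\widehat\gamma_r^N(f)^2]\;\mathcal E_r(g). \tag{11}
$$

Let $P$ be the kernel of one iteration of Algorithm 2. Let $\lambda_S\in[1/e,e]$ be the product of $Z_t/z_t$ over the maximal nodes of $S$. Define a measure $\xi$ on the states by
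$$
\xi_S=q_S\prod_{s\in S}v_s=\lambda_S\pi_S\qquad(S\in\mathcal S).
$$
The flux between $S\setminus\{u\}$ and $S$ is the same in both directions, namely
$$
\frac{\xi_S}{n(1+v_u)}=\frac{\pi_S}{n\big(\lambda_S^{-1}+\bar w_u\lambda_{S\setminus\{u\}}^{-1}\big)}\ge\frac{\pi_S}{en(1+\bar w_u)} .
$$
Thus $P$ is $\xi$-reversible, and $\mathcal E_r(g)\le en\,\xi[g(I-P)g]$.

The empty state has $\xi$-mass one. Because the weights are bounded, it is reached from every state within $n$ iterations with probability bounded below. By Kac's formula, the mean occupation measure of an excursion is $\xi$. The mean length is therefore $\xi(1)\le e\sigma$. Setting $F=z_rf\,\mathbf 1\{S=T\}$, we also have $\mathbb E\widetilde\gamma(f)=\xi(F)=\gamma_r(f)$.

Let $g$ be the expected sum of $F$, including the initial state, until the empty state is reached. It is bounded, $g_\emptyset=0$, and $(I-P)g=F$ at all other states. Hence
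$$
\xi[g(I-P)g]=\xi(Fg)=\gamma_r(fg_T).
$$
Substituting in (11) gives $\xi(Fg)\le8en^2N^{1+\rho}\,\mathbb E[\widehat\gamma_r^N(f)^2]$. Finally, expanding the square of the excursion sum and using the Markov property gives
$$
\mathbb E[\widetilde\gamma(f)^2]=2\xi(Fg)-\xi(F^2).
$$
The result follows because $16e<44$. ∎

### A.3 Proof of Proposition 2

We use the model of Section 3.4.

*Part 2.* Consider the first stored particle that assigns all leaves of $T^*$ and satisfies all the constraints. It must have been created by a draw at one of those leaves. Given the past, such a draw satisfies the constraints on its path to the root with probability at most $\prod_t1/k_t$, the product being over that path. The $\theta_c$ along the path sum to $\rho$, so this is at most $K^{-1-\rho}$. Summing over the draws proves the claim.

*Part 1.* For an antichain $\mathcal A\subset T_t$, write $\chi_t(\mathcal A)=\mu_{\mathcal A}[(D_{\mathcal A}1)^2]$. We first show that
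$$
\chi_t(\mathcal A)\le(4K)^{|\mathcal A|}. \tag{12}
$$
This is trivial for $t\notin T^*$, so let $t\in T^*$. Different constraints use different coordinates, and a constraint disappears when any of its summands is integrated out. Thus $\pi_t|_{T_{\mathcal A}}$ is uniform subject to those constraints in $T_t$ whose leaves all lie in $T_{\mathcal A}$. The measure $\mu_{\mathcal A}$ is uniform subject to the constraints strictly below members of $\mathcal A$. Consequently $\chi_t(\mathcal A)=\prod_{s\in U}k_s$, where $U\subset T^*$ indexes the constraints of the first kind that are not of the second.

A node of $U\cap\mathcal A$ has no child in $U$. A node $s\in U\setminus\mathcal A$ is internal and has $J(s)\subset U$. So $U$ is a forest whose leaves belong to $\mathcal A$. By (3), every $k_s$ is at most $K$, and
$$
\prod_{c\in J(s)}k_c\le(4K)^{|J(s)|-1}.
$$
Indeed, the product is $1$ if $|J(s)|=1$, and is at most $2^{|J(s)|}K^{|J(s)|-1}$ otherwise. In a component of $U$ with $j$ leaves, the numbers $|J(s)|-1$ sum to $j-1$ over the internal nodes. The component therefore contributes at most $K(4K)^{j-1}$, which proves (12).

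Next let $\beta_t=\mathbb E[\Gamma_t(1)^2]$. The support of $\pi_t$ is a finite group. Adding a fixed element of this group to all the leaf draws in $T_t$ preserves their law and every weight in $T_t$, and it translates $\Gamma_t$. The measure $\mathbb E[\Gamma_t(1)\Gamma_t]$ is therefore translation invariant on the group, so it equals $\beta_t\pi_t$. Equation (5) now gives
$$
\langle f,Q_tf\rangle\le\Big\langle h,\bigotimes_cQ_c\,h\Big\rangle+\frac{\prod_c\beta_c}N\,\mu_t(\bar w_t^2f^2).
$$

Suppose inductively that $\beta_s\le\exp(11n_sK/N)$ for all $s$ strictly below $t$. Since $N\ge11nK$, we have $\prod_{c\in\mathcal C(s)}\beta_c\le e$ for every $s\in T_t$. Comparison with (4) shows that $Q_t$ is at most $V_t$ computed with $N/e$ in place of $N$. By (12),
$$
\beta_t\le\sum_{\mathcal A\subset T_t}(4eK/N)^{|\mathcal A|}\le(1+11K/N)^{n_t}\le\exp(11n_tK/N).
$$
This closes the induction. ∎

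### A.4 Proofs of Propositions 3 and 4

Let $G=\{\sum_t|\Gamma_t(1)-1|\le1/2\}$ and $\nu=\mathbb E[\mathbf 1_G\Gamma_r]$. Unbiasedness and Markov's inequality give
$$
\nu\le\pi,\qquad 1-\nu(1)\le\mathbb P(G^c)+\mathbb E|\Gamma_r(1)-1|\le3\delta(N). \tag{13}
$$

**Lemma 4.** *Let $\mathcal A$ be a nonempty antichain and $S$ a closed set disjoint from $T_{\mathcal A}$. If the maximal nodes of $S$ have $k$ distinct parents, then*
$$
\nu|_{S\cup T_{\mathcal A}}\le3N^{k+|\mathcal A|}\,\pi_S\otimes\mu_{\mathcal A}.
$$

*Proof.* For each $t\in\mathcal A$, list the $N$ particles proposed at $t$. For each of the $k$ groups of siblings among the maximal nodes of $S$, list the $N$ tuples formed by their $i$th resampled particles. The restriction of any root particle to $S\cup T_{\mathcal A}$ consists of one entry from each list. Let $\Xi$ be the counting measure of all such combinations.

Let $W$ be the product of $\Gamma_c(1)$ over the maximal nodes of $S$ and the children of members of $\mathcal A$. The lists, together with their factors of $W$, use disjoint sources of randomness. Unbiasedness therefore gives $\mathbb E[W\Xi]=N^{k+|\mathcal A|}\pi_S\otimes\mu_{\mathcal A}$. On $G$ we have $W\ge1/2$ and $\Gamma_r(1)\le3/2$, so $\mathbf 1_G\Gamma_r|_{S\cup T_{\mathcal A}}\le3W\Xi$. Take expectations. ∎

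For a post-order $u_1,\dots,u_n$, put $S_j=\{u_1,\dots,u_j\}$ and
$$
\eta_j=\pi_{S_{j-1}}q_{u_j}=\pi_{S_j\setminus T_{u_j}}\otimes\mu_{u_j}.
$$

**Lemma 5.** *If a measure $0\le\nu'\le\pi$ satisfies $\nu'|_{S_j}\le B\eta_j$ for every $j$, then*
$$
\mathrm{err}(L)\le2(1-\nu'(1))+n\sqrt{B/L}.
$$

*Proof.* Let $\Gamma'_j$ be the SIR estimator at step $j$, scaled to have mean $\pi_{S_j}$. Fix $|f|\le1$. Let $f_j$ be the density of $(f\nu')|_{S_j}$ with respect to $\pi_{S_j}$, and put $\phi_j=\bar w_{u_j}f_j$. Then $\int\phi_j\,dq_{u_j}=f_{j-1}$ and $\eta_j(\phi_j^2)\le B$.

The sequence $\Gamma'_j(f_j)$ is a martingale starting at $\nu'(f)$. Its $j$th increment has conditional variance at most $\Gamma'_{j-1}(1)\,(\Gamma'_{j-1}q_{u_j})(\phi_j^2)/L$. By conditional Jensen and then Cauchy–Schwarz, the mean absolute increment is at most $\sqrt{\eta_j(\phi_j^2)/L}\le\sqrt{B/L}$. The remainder $f-f_n$ contributes at most $2\pi(|f-f_n|)\le2(1-\nu'(1))$, by unbiasedness. ∎

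*Proof of Proposition 3.* If $b$ is a child of $t$ that is not visited first, apply (1) to $b$ and the first child. This gives $\rho(t)\ge\rho(b)+1/2$. A path from the root therefore enters such a child at most $2\rho$ times. Hence the maximal nodes of $S_j\setminus T_{u_j}$ have at most $2\rho$ distinct parents, and Lemma 4 gives $\nu|_{S_j}\le3N^{1+2\rho}\eta_j$. Apply Lemma 5 and (13). ∎

For Proposition 4 we need an entropy counterpart of Lemma 3. For closed $S$ disjoint from $T_t$ and antichains $\mathcal A\subset T_t$, define
$$
\Lambda(S,\mathcal A)=\mathrm{KL}\big(\pi|_{S\cup T_{\mathcal A}}\,\big\|\,\pi_S\otimes\mu_{\mathcal A}\big),\qquad
\psi(t,S)=\max_{\mathcal A\subset T_t}\big\{\Lambda(S,\mathcal A)-R|\mathcal A|\big\}.
$$

**Lemma 6.** *For closed $S$ disjoint from $T_t$, some post-order of $T_t$ satisfies, at each of its steps $(S',u)$,*
$$
\Lambda\big(S\cup(S'\setminus T_u),\{u\}\big)\le\psi(t,S)+(1+\rho(t))R .
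$$

*Proof.* For closed $U$, put $H(U)=\mathrm{KL}(\pi|_U\|q_U)$. This is finite because the weights are bounded. The numbers $\pi(\log\bar w_s)$ are also finite, since they are bounded above and sum to $H(T)\ge0$. We have
$$
\Lambda(S,\mathcal A)=H(S\cup T_{\mathcal A})-\sum_{s\in(S\cup T_{\mathcal A})\setminus\mathcal A}\pi(\log\bar w_s). \tag{14}
$$
When $U$ and $U\cup\{u\}$ are distinct closed sets, $H(U\cup\{u\})-H(U)$ is the mean divergence of $\pi(d\tilde x_u\mid x_U)$ from $q_u$. By convexity, this increment is nondecreasing in $U$.

We argue by induction, writing $\psi=\psi(t,S)$. The final step satisfies $\Lambda(S,\{t\})\le\psi+R$ by definition, which settles the case of a leaf.

Let $J\subset\mathcal C(t)$ have $k\ge1$ elements. For $b\in J$, choose an antichain $\mathcal B_b\subset T_b$ attaining $\psi_b=\psi(b,S\cup T_{J\setminus\{b\}})$. Put $U=S\cup T_J$ and $E_b=T_b\setminus T_{\mathcal B_b}$. Add the sets $E_b$ successively to $U\setminus\bigcup_bE_b$. Monotonicity of the increments gives
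$$
H(U)-H\Big(U\setminus\bigcup_bE_b\Big)\le\sum_b\big[H(U)-H(U\setminus E_b)\big].
$$
By (14), this is equivalent to
$$
\sum_{b\in J}\Lambda(S\cup T_{J\setminus\{b\}},\mathcal B_b)\le(k-1)\Lambda(U,\emptyset)+\Lambda\Big(S,\bigcup_b\mathcal B_b\Big),
$$
because each term $\pi(\log\bar w_s)$ occurs equally often on the two sides.

Marginalization gives $\Lambda(U,\emptyset)\le\Lambda(S,\{t\})\le\psi+R$. Subtracting $R\sum_b|\mathcal B_b|$, we obtain $\sum_b\psi_b\le k\psi+(k-1)R$. By (1), some $b\in J$ satisfies
$$
\psi_b+\rho(b)R\le\psi+\rho(t)R .
$$
Place this child last among $J$, and traverse $T_b$ by the induction hypothesis with $S\cup T_{J\setminus\{b\}}$ in place of $S$. Starting from $J=\mathcal C(t)$ and repeating with $J\setminus\{b\}$ constructs the post-order. ∎

*Proof of Proposition 4.* All divergences below refer to the original model. Fix a nonempty antichain $\mathcal A$ and $\varepsilon>0$. In the $m$th power, consider the set on which the log-density of the target's marginal, relative to $\mu_{\mathcal A}^{\otimes m}$, exceeds $m(\Lambda(\emptyset,\mathcal A)-\varepsilon)$. By the law of large numbers and (13), its $\nu$-measure tends to one. By Lemma 4, that measure is at most
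$$
3\lceil e^{mR}\rceil^{|\mathcal A|}\,e^{-m(\Lambda(\emptyset,\mathcal A)-\varepsilon)} .
$$
Hence $\Lambda(\emptyset,\mathcal A)\le R|\mathcal A|$, and so $\psi(r,\emptyset)=0$.

Lemma 6 now supplies a post-order with $\mathrm{KL}(\pi|_{S_j}\|\eta_j)\le(1+\rho)R$ for all $j$. Choose $R''$ strictly between $(1+\rho)R$ and $R'$. Let $\nu'$ be the restriction of $\pi^{\otimes m}$ to the set on which all $n$ corresponding densities are at most $e^{mR''}$. Its mass tends to one by the law of large numbers. Lemma 5 with $B=e^{mR''}$ shows that the error tends to zero.

For sharpness, apply the proof in A.3 to the $m$th power of the model of Section 3.4. The right side of (12) becomes $(4K)^{m|\mathcal A|}$, so the hypothesis holds for every $R>\log(4K)$. Each merge-free draw succeeds with probability at most $K^{-m(1+\rho)}$, so SIR requires $R'\ge(1+\rho)\log K$. Letting $K\to\infty$ completes the proof. ∎
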